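# Sharp Rates for Forward-Backward-Forward Splitting with Negative Inertia and Oscillating Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies the forward-backward-forward algorithm with negative inertia and two correction terms, introduced by Ogwo, Izuchukwu, Shehu and Zhao for the sum of a maximal monotone and a monotone Lipschitz operator in a real Hilbert space. We determine how far its parameters can improve the worst case. Let the stepsize be constant and the inertia lie in $[-1+\kappa,0]$. Let the relaxation lie in an interval of width proportional to $\Delta$, inside a fixed compact part of the admissible range. Under an error bound with constant $\Theta$, constant inertia $-1+\kappa$ with relaxation alternating between the endpoints has a worst-case linear factor $\varrho$ satisfying
$$1-\varrho\asymp \Theta^{-2}+\min\{\kappa,\ \Delta^2/(\kappa\Theta^2)\}.$$
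Without an error bound, the best possible guarantee for the smallest of the first $N$ residuals has order
$$\big(N+\Delta^2N\min\{N,1/\kappa\}\big)^{-1/2}.$$
In these settings neither inertia nor relaxation alone improves the orders $\Theta^{-2}$ and $N^{-1/2}$ of Tseng's method, whereas together they reach $\Theta^{-1}$ and $N^{-1}$. With the self-adaptive stepsize, a single parameter rule gives weak convergence, a best residual $o(1/k)$ and, under an error bound, linear convergence of the distance to the solution set.

**Keywords** Forward-backward-forward algorithm · Negative inertia · Relaxation · Error bound · Worst-case rate

**Mathematics Subject Classification** 47H05 · 47J25 · 90C60

## 1 Introduction

Let $H$ be a real Hilbert space, let $A:H\rightrightarrows H$ be maximal monotone, and let $B:H\to H$ be monotone and $L$-Lipschitz. We consider the problem
$$\text{find } x\in H \text{ such that } 0\in (A+B)x, \tag{1}$$
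and write $S$ for its solution set. The method of Tseng (2000) reads
$$y_k=J_{\lambda A}(x_k-\lambda Bx_k),\qquad x_{k+1}=y_k-\lambda(By_k-Bx_k).$$
It is a hybrid proximal extragradient method (Solodov and Svaiter 1999), and the smallest of its first $N$ residuals is $O(N^{-1/2})$ (Monteiro and Svaiter 2010). Under an error bound with constant $\Theta$, its guaranteed gain per step has order $\Theta^{-2}$.

Faster methods are known. The optimal residual order $1/N$ is obtained by anchoring (Yoon and Ryu 2021; Park and Ryu 2022; Cai et al. 2024), or by positive extrapolation with correction terms (Kim 2021; Boţ and Nguyen 2023; see also Yang et al. 2026). The gain $\Theta^{-1}$ is obtained by restarts (Park and Ryu 2022; Applegate et al. 2023) and, for bilinear games, by momentum (Azizian et al. 2020). Wu et al. (2026) speed up the extragradient method on biaffine problems by varying its stepsizes.

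Negative inertia is mostly used for stability. Combettes and Glaudin (2017) proved convergence of iterations on averages of past iterates. Gidel et al. (2019) and Shugart et al. (2026) showed that negative momentum stabilizes alternating gradient descent-ascent. The latter obtained the order $N^{-1/2}$ on convex-concave problems and asked whether negative momentum can also accelerate.

Ogwo et al. (2025) extended the relaxed inertial method of Boţ et al. (2023) to
$$\begin{cases} z_k=x_k+\alpha_k(x_k-x_{k-1})+\delta(1+\alpha_k)(z_{k-1}-x_k)-\alpha_k\delta(z_{k-2}-x_{k-1}),\\ y_k=J_{\lambda_kA}(z_k-\lambda_kBz_k),\\ x_{k+1}=(1-\rho_k)z_k+\rho_k\big(y_k-\lambda_k(By_k-Bz_k)\big).\end{cases} \tag{2}$$
Here $\delta\in[0,1)$, $\alpha_k\in(-1,0]$, and $0<\liminf\rho_k\le\limsup\rho_k<2/(1+\mu)$, where $\mu\in(0,1)$ controls the stepsize. They proved weak convergence for zero or nondecreasing inertia. They also proved linear convergence for strongly monotone $B$ when the inertia is zero or decays geometrically. Their evidence that (2) is faster than other methods is numerical.

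We ask how fast (2) can be within this parameter range. Acceleration looks unlikely, because each step only applies an ordinary relaxed Tseng step to a convex combination of two earlier points (Lemma 3.3). There is no extrapolation, and no point is held fixed as an anchor.

The answer depends on how inertia and relaxation interact. Let the stepsize be constant, and let $[\rho_-,\rho_+]$ lie in a fixed compact subinterval of $(0,2/(1+\mu))$. Put $\Delta=(1-\delta)(\rho_+-\rho_-)/2$. Theorem 5.3 gives two matching bounds.

* Let $\alpha_k\equiv-1+\kappa$ and let $\rho_k$ alternate between $\rho_-$ and $\rho_+$. Under an error bound with constant $\Theta$, the worst-case gain per step has order $\Theta^{-2}+\min\{\kappa,\Delta^2/(\kappa\Theta^2)\}$. For fixed $\Delta>0$, the choice $\kappa=\Delta/\Theta$ gives the order $\Theta^{-1}$ on nonlinear problems, with parameters of period two and no restart.
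* Among all sequences $\alpha_k\in[-1+\kappa,0]$ and $\rho_k\in[\rho_-,\rho_+]$, the best guarantee for $\min_{k\le N}\|z_k-y_k\|$ has order $(N+\Delta^2N\min\{N,1/\kappa\})^{-1/2}$.

Theorem 4.7 treats the self-adaptive stepsize. The orders $1/N$ and $\Theta^{-1}$ are known for other methods, as recalled above. To our knowledge, the two formulas are new, as is the fact that averaging the last two iterates, with relaxations bounded away from zero, reaches these orders.

The mechanism is as follows. When $\alpha_k$ is near $-1$, the odd and even iterates form two weakly coupled trajectories. Alternating relaxation makes one travel faster than the other, and averaging across the resulting lag dissipates energy. The enhancement $\Delta^2/\kappa$ has the form of the dispersion coefficient of Taylor (1953) for shear flows.

Section 2 collects the tools, and Section 3 describes the algorithm and our parameter choices. Section 4 proves the upper bounds. Section 5 gives an example that attains them, and Section 6 concludes.

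## 2 Preliminaries

We write $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$ and $J_{\lambda M}=(I+\lambda M)^{-1}$. The operator $A+B$ is maximal monotone (Brezis 1973, Lemme 2.4). Hence $S$ is closed and convex, and the graph of $A+B$ is sequentially weak-strong closed.

**Definition 2.1** An operator $M$ with zero set $S$ satisfies the *error bound with constant* $\Theta\ge1$ if there is $\varepsilon_0>0$ such that $\operatorname{dist}(p,S)\le\Theta\|v\|$ whenever $v\in Mp$ and $\|v\|\le\varepsilon_0$.

When $S\neq\emptyset$, such a bound holds for strongly monotone operators and for polyhedral operators in finite dimension (Robinson 1981).

**Lemma 2.2** (Brezis 1973, Théorème 3.1) *Let $M$ be maximal monotone and $v\in Mp$. There is a $\|v\|$-Lipschitz curve $q:[0,\infty)\to H$ with $q(0)=p$ and $-q'(t)\in Mq(t)$ for almost every $t$.*

**Lemma 2.3** (Opial 1967) *If $\lim\|w_k-x^*\|$ exists for every $x^*\in S\ne\emptyset$ and all weak sequential cluster points of $\{w_k\}$ belong to $S$, then $\{w_k\}$ converges weakly to a point of $S$.*

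Random walks have been used to study Mann iterations (Cominetti et al. 2014). We use the following one. Given $c_k=1+\alpha_k\in(0,1]$ and a final index $N$, define a Markov chain $\xi_N,\xi_{N-1},\dots$ in $\{0,1\}$ by
$$\xi_N=1,\qquad \mathbb P(\xi_{k-1}=1\mid\xi_k)=1-(1-c_k)\xi_k. \tag{3}$$
Its means $\pi_k=\mathbb E\xi_k$ satisfy
$$\pi_{k-1}=1-(1-c_k)\pi_k. \tag{4}$$

**Lemma 2.4** *Given reals $a_n,\dots,a_N$, put $b_{n-1}=0$ and $b_k=a_k+\alpha_kb_{k-1}$. Then*
$$\operatorname{Var}\sum_{k=n}^Na_k\xi_k=\sum_{k=n+1}^N\pi_kc_k(1-c_k)b_{k-1}^2 .$$
*In particular, $\operatorname{Var}\sum_{k=n}^N\xi_k\le(N-n)/4$. Moreover, $|\operatorname{Cov}(\xi_i,\xi_j)|\le\frac14|\alpha_{i+1}\cdots\alpha_j|$ for $i\le j$.*

*Proof* We have $\sum a_k\xi_k=b_N+\sum_{k>n}b_{k-1}(\xi_{k-1}-\alpha_k\xi_k)$. The variables $\xi_{k-1}-1-\alpha_k\xi_k$ are backward martingale differences with variances $\pi_kc_k(1-c_k)$, which gives the identity. If $a_k\equiv1$, then $b_k\in[0,1]$. Finally, (3) gives $\operatorname{Cov}(\xi_i,\xi_j)=\alpha_{i+1}\cdots\alpha_j\operatorname{Var}\xi_j$. □

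## 3 The algorithm

Fix $\mu\in(0,1)$, $\delta\in[0,1)$ and $0<\underline\rho<\overline\rho<2/(1+\mu)$. Constants denoted by $C$, and those implicit in $\asymp$, depend only on these four numbers.

**Assumption 3.1**

(i) $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $S\ne\emptyset$.

(ii) $\alpha_k\in(-1,0]$ and $\rho_k\in[\rho_-,\rho_+]\subset[\underline\rho,\overline\rho]$.

(iii) $\lambda_k\equiv\lambda>0$ and $\lambda L\le\mu$.

**Algorithm 3.2** (Ogwo et al. 2025)

**Step 1:** Take $x_1,x_0,z_0,z_{-1}\in H$, $\lambda_1>0$ and a summable sequence $d_k\ge0$. Set $k=1$.

**Step 2:** Compute $z_k,y_k,x_{k+1}$ from (2), and put
$$\lambda_{k+1}=\min\Big\{\lambda_k+d_k,\ \frac{\mu\|y_k-z_k\|}{\|By_k-Bz_k\|}\Big\}, \tag{5}$$
omitting the quotient when $By_k=Bz_k$.

**Step 3:** Increase $k$ by one and repeat Step 2.

Assumption 3.1(iii) is the case $d_k=0$, $\lambda_1\le\mu/L$. Assumption 3.1 is in force everywhere except in Theorem 4.7. Put
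$$M=\lambda(A+B),\qquad w_k=x_k+\delta(z_{k-1}-x_k),\qquad r_k=z_k-y_k-\lambda(Bz_k-By_k),$$
$$c_k=1+\alpha_k,\qquad \sigma_k=(1-\delta)\rho_k,\qquad \sigma_\pm=(1-\delta)\rho_\pm=\bar\sigma\pm\Delta .$$
Thus $\sigma_k<2$ and $0\le\Delta<1$. The relaxation is called *alternating* if $\rho_k$ takes the values $\rho_+$ and $\rho_-$ in turn.

**Lemma 3.3** *We have $x_{k+1}=z_k-\rho_kr_k$ and*
$$z_k=c_kw_k+(1-c_k)w_{k-1},\quad w_{k+1}=z_k-\sigma_kr_k,\quad r_k\in My_k,\quad \|z_k-y_k-r_k\|\le\mu\|z_k-y_k\|. \tag{6}$$
*Consequently, there is a constant $K\ge2$, depending only on $\mu,\delta,\underline\rho,\overline\rho$, such that*
$$\sigma_k\ge1/K,\qquad \|z_k-y_k\|\le K\|r_k\|,\qquad 2\langle z_k-y_k,r_k\rangle\ge(\rho_k+1/K)\|r_k\|^2 . \tag{7}$$

*Proof* The identities follow by substitution, using $w_{k+1}=(1-\delta)x_{k+1}+\delta z_k$. The inclusion follows from $z_k-y_k-\lambda Bz_k\in\lambda Ay_k$, and the inequality in (6) from $\lambda L\le\mu$. With $d=z_k-y_k$, that inequality gives $(1-\mu)\|d\|\le\|r_k\|\le(1+\mu)\|d\|$ and
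$$2\langle d,r_k\rangle\ge\|r_k\|^2+(1-\mu^2)\|d\|^2\ge\tfrac{2}{1+\mu}\|r_k\|^2 .$$
This proves (7). □

So the two correction terms only multiply the relaxation by $1-\delta$. Every pair $(w_0,w_1)$ arises from some starting points.

**Definition 3.4** For an integer $P\ge1$, put
$$h(s)=\min\Big\{s,\ \max\Big\{\frac{s^2}{2P},\frac{\sqrt s}{\Delta}\Big\}\Big\},\qquad 1\le s\le P,$$
with $1/0=\infty$. A *cycle of length $P$* is a run of $P$ steps, numbered $1,\dots,P$, with alternating relaxation and
$$\alpha_1=0,\qquad \alpha_k=-1+\frac1{h(P+1-k)}\quad(2\le k\le P).$$

**Remark 3.5** The function $h$ is nondecreasing and 1-Lipschitz, $h(1)=1$, and $h(s)/s^2$ is nonincreasing. In a cycle, $\alpha_k\in[-1+1/P,0]$. Coefficients that depend on the number of remaining steps also occur in the dual Halpern method of Yoon et al. (2024).

## 4 Convergence results

### 4.1 Basic estimates

Put $\gamma=1/(2K^2)$, $e_k=\|w_k-w_{k-1}\|$, and define the *dissipation*
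$$D_k=c_k(1-c_k)e_k^2+\gamma\|r_k\|^2 .$$
For weights $\pi_k\in[0,1]$ satisfying (4), put
$$E_k(p)=\pi_k\|w_{k+1}-p\|^2+(1-\pi_k)\|w_k-p\|^2 .$$

**Lemma 4.1** *(i) If $v\in Mp$, then*
$$E_k(p)\le E_{k-1}(p)-\pi_kD_k-2\pi_k\sigma_k\langle v,y_k-p\rangle. \tag{8}$$

*(ii) If $x^*\in S$, then $\|x_{k+1}-x^*\|$ and $\|w_{k+1}-x^*\|$ are at most $\|z_k-x^*\|\le\max\{\|w_k-x^*\|,\|w_{k-1}-x^*\|\}$.*

*(iii) If $M$ satisfies the error bound with constant $\Theta$ and $r_k\to0$, then $\limsup\operatorname{dist}(x_k,S)^{1/k}\le1-1/(C\Theta^2)$.*

*Proof* By (7) and monotonicity,
$$\|w_{k+1}-p\|^2\le\|z_k-p\|^2-2\gamma\|r_k\|^2-2\sigma_k\langle v,y_k-p\rangle. \tag{9}$$
Insert $\|z_k-p\|^2=c_k\|w_k-p\|^2+(1-c_k)\|w_{k-1}-p\|^2-c_k(1-c_k)e_k^2$ and use (4) to obtain (8). Part (ii) follows from (9) with $v=0$, and from the same computation with $\rho_k$ in place of $\sigma_k$.

In (iii), $\operatorname{dist}(z_k,S)\le(K+\Theta)\|r_k\|$ for large $k$. Hence (9) gives
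$$\operatorname{dist}(w_{k+1},S)^2\le\big(1-2\gamma(K+\Theta)^{-2}\big)\operatorname{dist}(z_k,S)^2.$$
By convexity of the distance, $\operatorname{dist}(z_k,S)\le\max\{\operatorname{dist}(w_k,S),\operatorname{dist}(w_{k-1},S)\}$. So this maximum contracts every two steps, and (ii) transfers the rate to $x_k$. □

The next lemma shows that small dissipation forces the iterates to be near a point where $M$ is small. The leading constant $1$ in its first conclusion is needed in Section 4.3.

**Lemma 4.2** *There is a constant $\eta_0>0$, depending only on $K$, with the following property. Let $0<\eta\le\eta_0$, $\Delta^2h\ge\eta^{-2}$ and $m\ge h/\eta^4$. Let $I$ be a set of $m$ consecutive steps with alternating relaxation. Suppose that $1-\eta\le hc_k\le1$ on $I$, and that (4) has a solution with $\pi_k\in[\frac12,1]$ on $I$. Put*
$$\epsilon^2=\frac1{m\Delta^2h}\sum_{k\in I}D_k .$$
*Then there are $n\in I$, $p\in H$ and $v\in Mp$ such that*
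$$\|v\|\le(1+C\eta)\epsilon,\qquad \max\{\|w_n-p\|,\|w_{n-1}-p\|\}\le C\Delta m\epsilon .$$

*Proof* Number the steps so that $I=\{1,\dots,m\}$. Call $k$ *fast* if $\sigma_k=\sigma_+$ and *slow* otherwise. Since $\eta\Delta m\ge\eta^{-5}$, there is an even integer $\ell\in[\eta\Delta m,2\eta\Delta m]$. Put $\tau=\ell\bar\sigma/2$, so that $\tau\asymp\eta\Delta m$.

Since $h\ge\eta^{-2}$, we have $c_k(1-c_k)\ge(1-2\eta)/h$. The Cauchy–Schwarz inequality and $h\le\eta^4m$ give
$$\sum_Ie_k\le(1+C\eta)m\Delta h\epsilon,\qquad \sum_I\|r_k\|\le C\eta m\Delta h\epsilon,\qquad \Big(\sum_I\|r_k\|^2\Big)^{1/2}\le C\eta\tau\epsilon. \tag{10}$$
Thus the numbers $u_k=e_k+2\|r_k\|+2\|r_{k-1}\|$ satisfy
$$\sum_{k=2}^mu_k\le Cm\Delta h\epsilon\le C\eta m\tau\epsilon. \tag{11}$$
By (6), $e_k\le e_{k-1}+2\|r_{k-1}\|$, that is, $e_k\le\frac12(e_k+e_{k-1})+\|r_{k-1}\|$. Hence
$$\max\Big\{\sum_{2\le k\le m,\ k\text{ fast}}e_k,\ \sum_{2\le k\le m,\ k\text{ slow}}e_k\Big\}\le\tfrac12(1+C\eta)m\Delta h\epsilon. \tag{12}$$

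**Step 1: comparison of the two trajectories.** For fast $k$ define
$$X(t)=z_k-\tfrac12(t-k)\sigma_kr_k\qquad(k\le t<k+2).$$
Define $Y$ by the same formula for slow $k$. At time $k$, the corresponding curve jumps from $w_{k-1}$ to $z_k$, by the distance $c_ke_k\le e_k/h$. For $k\le t<k+1$, both $X(t)$ and $Y(t)$ lie within $u_k$ of $w_k$.

Let $I'=\{n\in I:n\ge5\eta m\}$. For $n\in I'$ and $0\le j\le\ell$, put $t_0=n-j\sigma_+/(2\Delta)$. Then $t_0\ge3\eta m\ge3$. Consider
$$X(t_0+\nu/\sigma_+)\quad\text{and}\quad Y(t_0+\nu/\sigma_-),\qquad 0\le\nu\le j\sigma_+\sigma_-/(2\Delta).$$
These curves start at $X(t_0),Y(t_0)$ and end at $X(n-j),Y(n)$. Between jumps their velocities are $-r_i/2$ and $-r_{i'}/2$, where $i,i'$ are the current steps. By monotonicity and (7),
$$\frac d{d\nu}\|X-Y\|^2\le-\big\langle r_i-r_{i'},(X-y_i)-(Y-y_{i'})\big\rangle\le C(\|r_i\|^2+\|r_{i'}\|^2).$$
Each step is current on a $\nu$-interval of length at most $4$. Apply the inequality $\sqrt{(a+\sqrt b)^2+b'}\le a+\sqrt{b+b'}$, valid for $a,b,b'\geq0$, on the successive intervals between jumps. With (10) this yields
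$$\|w_{n-j}-w_n\|\le u_{n-j}+u_n+2u_{\lfloor t_0\rfloor}+C\eta\tau\epsilon+\frac1h\sum_{\substack{t_0<k\le n-j\\ k\text{ fast}}}e_k+\frac1h\sum_{\substack{t_0<k\le n\\ k\text{ slow}}}e_k .$$

Fix $j$ and sum over $n\in I'$. The map $n\mapsto\lfloor t_0\rfloor$ is a translation, so (11) controls the terms containing $u$. A fast index occurs at most $j\sigma_-/(2\Delta)+1$ times, and a slow index at most $j\sigma_+/(2\Delta)+1$ times. By (12), the last two sums contribute at most
$$\frac1h\Big(\frac{2\tau}\Delta+2\Big)\cdot\frac12(1+C\eta)m\Delta h\epsilon\le(1+C\eta)m\tau\epsilon .$$
Since $|I'|\ge(1-5\eta)m$, we conclude that
$$\frac1{|I'|}\sum_{n\in I'}\|w_{n-j}-w_n\|\le(1+C\eta)\tau\epsilon\qquad(0\le j\le\ell). \tag{13}$$

**Step 2: choice of $p$.** Put $\Lambda=\tau/\eta$. For $n\in I'$, let $p=J_{\Lambda M}(w_n)$ and $v=(w_n-p)/\Lambda\in Mp$, and set
$$Q_n=\|w_{n-\ell}-w_n\|+e_{n-\ell}+e_n,\qquad G_n=\sum_{j=1}^\ell\|y_{n-j}-w_n\|.$$
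We have
$$E_{n-1}(p)\ge\Lambda^2\|v\|^2-2\Lambda\|v\|e_n,\qquad E_{n-\ell-1}(p)\le(\Lambda\|v\|+Q_n-e_n)^2,$$
and $\langle v,y_k-p\rangle\ge\Lambda\|v\|^2-\|v\|\|y_k-w_n\|$. Sum (8) over $n-\ell\le k<n$, where $\sum\pi_k\sigma_k\ge\tau$. This gives
$$2\tau\Lambda\|v\|^2\le2\Lambda\|v\|Q_n+Q_n^2+4\|v\|G_n .$$
Either $\tau\|v\|\le Q_n$, or $Q_n^2\le Q_n\tau\|v\|$. In both cases
$$\|v\|\le\frac{Q_n}\tau+\frac{Q_n}{2\Lambda}+\frac{2G_n}{\tau\Lambda}. \tag{14}$$

Note that $\|y_k-w_k\|\le Ku_k$. By (11) and (13), the averages of $Q_n$ and $G_n$ over $I'$ are at most $(1+C\eta)\tau\epsilon$ and $C\ell\tau\epsilon$. So the right side of (14) is at most $(1+C\eta)\epsilon$ for some $n\in I'$. For this $n$ we have $\|w_n-p\|=\Lambda\|v\|\le C\Delta m\epsilon$ and $e_n\le Q_n\le C\tau\epsilon$. □

Conversely, closeness to a point where $M$ is small bounds the future dissipation. The following is a version of the comparison inequality of Kobayashi (1975) that retains the dissipated energy.

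**Lemma 4.3** *Let $n\le N$, $v\in Mp$, $\|v\|\le\epsilon$ and $\|w_n-p\|,\|w_{n-1}-p\|\le R$. Let $\xi_k$ be the chain (3), $\pi_k=\mathbb E\xi_k$, and $T=\sum_{k=n}^N\sigma_k\xi_k$. Then*
$$\Big(\sum_{k=n}^N\pi_kD_k\Big)^{1/2}\le R+\epsilon\sqrt{\operatorname{Var}T}+C\epsilon\sqrt{N-n+1}.$$

*Proof* Let $q$ be the curve of Lemma 2.2. For $t\ge0$ and almost every $\nu\in[0,\sigma_k]$, monotonicity gives
$$\frac d{d\nu}\|z_k-\nu r_k-q(t+\nu)\|^2\le-2\langle r_k+q'(t+\nu),\,z_k-y_k-\nu r_k\rangle .$$
By (7), the integral of the right side is at most $-2\gamma\|r_k\|^2+C\epsilon\|r_k\|$. Hence, for a constant $C_0$,
$$\|w_{k+1}-q(t+\sigma_k)\|^2\le\|z_k-q(t)\|^2-\gamma\|r_k\|^2+C_0\epsilon^2. \tag{15}$$

For $\beta\ge0$ and any $t\in\mathbb R$, define
$$\Phi_\beta(x,t)=\Big(\sqrt{\|x-q(t^+)\|^2+\beta}+\epsilon t^-\Big)^2 .$$
Since $\|q(t^++\sigma_k)-q((t+\sigma_k)^+)\|\le\epsilon(t^--(t+\sigma_k)^-)$, we have
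$$\sqrt{\Phi_\beta(w_{k+1},t+\sigma_k)}\le\sqrt{\|w_{k+1}-q(t^++\sigma_k)\|^2+\beta}+\epsilon t^- .$$
Apply (15) at $t^+$ and square. With $\beta'=\beta+C_0\epsilon^2$, we obtain $\Phi_\beta(w_{k+1},t+\sigma_k)\le\Phi_{\beta'}(z_k,t)-\gamma\|r_k\|^2$. The function $\Phi_{\beta'}(\cdot,t)-\|\cdot\|^2$ is convex, so
$$\Phi_\beta(w_{k+1},t+\sigma_k)\le c_k\Phi_{\beta'}(w_k,t)+(1-c_k)\Phi_{\beta'}(w_{k-1},t)-D_k. \tag{16}$$

For $n-1\le k\le N$, put
$$t_k=\mathbb ET-\sum_{i=k+1}^N\sigma_i\xi_i,\qquad \beta_k=C_0\epsilon^2(N-k),\qquad Z_k=\Phi_{\beta_k}(w_{k+\xi_k},t_k).$$
If $\xi_k=0$, then $\xi_{k-1}=1$ and $t_{k-1}=t_k$, so $Z_k\le Z_{k-1}$. If $\xi_k=1$, then (16) applies with $t=t_{k-1}$. In both cases
$$Z_k\le\mathbb E[Z_{k-1}\mid\xi_k,\dots,\xi_N]-\xi_kD_k .$$
Therefore $\sum\pi_kD_k\le\mathbb EZ_{n-1}$. Finally, $\sqrt{Z_{n-1}}\le R+\epsilon|T-\mathbb ET|+\sqrt{\beta_{n-1}}$, and Minkowski's inequality completes the proof. □

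### 4.2 Linear convergence

**Theorem 4.4** *Let Assumption 3.1 hold, with $\alpha_k\equiv-1+\kappa$, $\kappa\in(0,1]$, and alternating relaxation. If $M$ satisfies the error bound with constant $\Theta$, then*
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,S)^{1/k}\le1-\frac1C\Big(\frac1{\Theta^2}+\min\Big\{\kappa,\frac{\Delta^2}{\kappa\Theta^2}\Big\}\Big).$$

*Proof* The weights $\pi_k\equiv1/(2-\kappa)\ge\frac12$ satisfy (4). Put $U_k=\inf_{x^*\in S}E_k(x^*)$. By (8), $U_k\le U_{k-1}-D_k/2$. So $\sum D_k<\infty$, and Lemma 4.1(iii) gives a gain of at least $1/(C\Theta^2)$. This proves the theorem when $\Delta^2/\kappa<\eta_0^{-2}$.

Otherwise apply Lemma 4.2 with $\eta=\eta_0$, $h=1/\kappa$, $m=\lceil h/\eta_0^4\rceil$ and $I=\{a+1,\dots,a+m\}$. For large $a$ we have $\|v\|\le\varepsilon_0$, and hence $\operatorname{dist}(p,S)\le C\Theta\epsilon$. Since $m\asymp1/\kappa$,
$$U_{a+m}\le U_{n-1}\le C(\Delta m+\Theta)^2\epsilon^2\le C\Big(1+\frac{\kappa^2\Theta^2}{\Delta^2}\Big)(U_a-U_{a+m}).$$
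Thus, in every $m$ steps, $U_k$ contracts by the factor $1-C^{-1}\min\{1,\Delta^2/(\kappa\Theta)^2\}$. Since $\operatorname{dist}(w_{k+1},S)^2\le2U_k$, the gain per step is at least $C^{-1}\min\{\kappa,\Delta^2/(\kappa\Theta^2)\}$. Lemma 4.1(ii) transfers this to $x_k$. The larger of the two gains is at least half their sum. □

### 4.3 Residual rates and weak convergence

**Lemma 4.5** *In a cycle of length $P$, every $x^*\in S$ satisfies*
$$(P+\Delta^2P^2)\min_{1\le k\le P}\|r_k\|^2+\Delta^4P^2\|r_P\|^2\le C\big(\|w_1-x^*\|^2-\|w_{P+1}-x^*\|^2\big).$$

*Proof* Use the chain (3) with $N=P$. For $1\le s\le P$, put
$$\mathcal D(s)=\sum_{k=P+1-s}^PD_k,\qquad V(s)=\sum_{j=1}^sh(j).$$
By Remark 3.5, $sh(s)/3\le V(s)\le sh(s)$.

**Step 1: the weights.** We claim that
$$\pi_k\ge\tfrac12,\qquad (1-c_k)\pi_k\le\tfrac12\qquad(1\le k\le P). \tag{17}$$
This holds for $k=P$, since $\pi_P=c_P=1$. If it holds for some $k\geq 2$, then (4) gives $\frac12\le\pi_{k-1}\le\frac12(1+c_k)$. Also $1/c_{k-1}\le1/c_k+1$, so $1-c_{k-1}\le1/(1+c_k)$. The claim follows by induction. As $\pi_0=\pi_P=1$, summing (8) gives
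$$\mathcal D(P)\le2\big(\|w_1-x^*\|^2-\|w_{P+1}-x^*\|^2\big). \tag{18}$$

**Step 2: the variance.** Let $n\ge2$, $s=P+1-n$ and $T=\sum_{k=n}^P\sigma_k\xi_k$. We show that
$$\sqrt{\operatorname{Var}T}\le\Delta\sqrt{V(s)/2}+\Delta h(s)+\sqrt s. \tag{19}$$
Put $g_{n-1}=0$ and $g_k=1+(1-c_k)g_{k-1}$. Lemma 2.4 and (17) give
$$\operatorname{Var}\sum_{k=n}^P(-1)^k\xi_k\le\frac12\sum_{k=n}^Pc_kg_{k-1}^2 .$$
The numbers $h_k=1/c_k$, $n\le k\le P$, are nonincreasing, and $g_k\le h_n$ by induction. Set $h_{P+1}=0$ and $f_k=(g_{k-1}-h_k)^+$. From $g_k-h_k=(1-c_k)(g_{k-1}-h_k)$ we get
$$f_{k+1}\le(1-c_k)f_k+h_k-h_{k+1}.$$
Since $f_n=0$, summation yields $\sum c_kf_k\le h_n$. As $g_{k-1}^2\le h_k^2+2h_nf_k$, it follows that $\sum c_kg_{k-1}^2\le V(s)+2h(s)^2$. Now (19) follows from $T=\bar\sigma\sum\xi_k\pm\Delta\sum(-1)^k\xi_k$ and Lemma 2.4.

**Step 3: the ratio $F(s)=\mathcal D(s)/V(s)$ is almost nondecreasing.** Recursions over terminal sums of this kind were used by Shamir and Zhang (2013) for stochastic gradient methods. Let $C_1$ be a large constant, and let $s$ be an integer with $C_1/\Delta^2\le s\le P/C_1$. Put
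$$\eta=\eta(s)=\Big(\frac sP+\frac1{\Delta\sqrt s}\Big)^{1/10},\qquad h=h(s),\qquad m=\lceil h/\eta^4\rceil .$$
The choice of $C_1$ makes $\eta$ as small as we need. We have $h\le\eta^{10}s$ and $\Delta^2h\ge\eta^{-10}$. Therefore
$$m\le2\eta^6s,\qquad h(s+m)\le(1+\eta)h,\qquad \Delta m+\sqrt s\le C\eta\Delta\sqrt{V(s)}. \tag{20}$$

Lemma 4.2 applies to $I=\{k:s<P+1-k\le s+m\}$, with
$$\epsilon^2=\frac{\mathcal D(s+m)-\mathcal D(s)}{m\Delta^2h}.$$
Insert the resulting $n,p,v$ in Lemma 4.3. By (17), (19) and (20),
$$\sqrt{\mathcal D(s)/2}\le(1+C\eta)\epsilon\Delta\sqrt{V(s+m)/2}+C\epsilon(\Delta m+\sqrt s)\le(1+C\eta)\epsilon\Delta\sqrt{V(s)/2}.$$
Squaring gives $\mathcal D(s+m)-\mathcal D(s)\ge(1-C\eta)mhF(s)$. Since $sh/3\le V(s+m)\le V(s)+(1+\eta)mh$, we obtain
$$F(s+m)\ge(1-C\eta m/s)F(s)\ge e^{-C\eta m/s}F(s). \tag{21}$$

**Step 4: iteration.** Suppose first that $\Delta>0$ and $s_0=\lceil C_1/\Delta^2\rceil\le P/C_1$. Starting from $s_0$, repeat the step $s\mapsto s+m$ until reaching some $s_*\in(P/C_1,2P/C_1]$. The sum of the quantities $\eta m/s$ is at most
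$$C\int_{\Delta^{-2}}^P\Big[(t/P)^{1/10}+(\Delta^2t)^{-1/20}\Big]\frac{dt}t\le30C .$$
So (21) gives $F(s_0)\le CF(s_*)$. Since $V(s_0)\le s_0^2$ and $V(s_*)\ge s_*^3/(6P)$, we have
$$\mathcal D(s_0)\le Cs_0^2\,\mathcal D(P)/P^2.$$
Now $\gamma s_0\min_k\|r_k\|^2\le\mathcal D(s_0)$, $\gamma\|r_P\|^2\le\mathcal D(s_0)$ and $s_0\le C/\Delta^2$. Since also $\Delta^2P\geq1$, the assertion follows from (18).

In the remaining case $\Delta^2P\le C$. The assertion then follows from (18), $\gamma P\min_k\|r_k\|^2\le\mathcal D(P)$ and $\gamma\|r_P\|^2\le\mathcal D(P)$. □

For $\kappa\in(0,1]$ and $N\ge1$, write
$$W_N=N+\Delta^2N\min\{N,1/\kappa\}.$$

**Theorem 4.6** *Let Assumption 3.1 hold and $x_1=x_0=z_0=z_{-1}$. Run consecutive cycles of length $P=\min\{N,\lfloor1/\kappa\rfloor\}$. Then $\alpha_k\in[-1+\kappa,0]$ and*
$$\min_{k\le N}\|z_k-y_k\|\le C\,W_N^{-1/2}\operatorname{dist}(x_1,S).$$
*If $\Delta>0$ and $\kappa\le1/N$, the last iterate satisfies $\|z_N-y_N\|\le C\operatorname{dist}(x_1,S)/(\Delta^2N)$.*

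*Proof* At least $N/(2P)$ cycles are completed, and $P\ge\frac12\min\{N,1/\kappa\}$. Sum Lemma 4.5 over these cycles and use (7). If $\kappa\le1/N$, then $P=N$, and the last assertion is contained in that lemma. □

We now allow the self-adaptive stepsize. The following rule uses neither $L$, nor $\Theta$, nor a final horizon.

**Theorem 4.7** *Let Assumption 3.1(i) hold, let $\underline\rho\le\rho_-<\rho_+\le\overline\rho$, and let $\lambda_k$ follow (5). Divide the steps into consecutive cycles of lengths $2^i$, $i\ge1$, with first indices $n_i$. In cycle $i$, take $\alpha_k$ from Definition 3.4 and $\rho_k=\rho_\pm\lambda_{n_i}/\lambda_k$, with alternating signs. Then $\alpha_k\in(-1,0]$, $\liminf\rho_k=\rho_-$, $\limsup\rho_k=\rho_+$, and:*

*(i) $\{x_k\}$ converges weakly to a point of $S$;*

*(ii) $\sum_i4^i\|z_{n_i-1}-y_{n_i-1}\|^2<\infty$, and so $\min_{j\le k}\|z_j-y_j\|=o(1/k)$;*

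*(iii) if $A+B$ satisfies an error bound, then $\operatorname{dist}(x_k,S)\to0$ R-linearly.*

*Proof* The stepsizes converge to a positive limit (Liu and Yang 2020). Indeed, they are at least $\min\{\lambda_1,\mu/L\}$, and $\lambda_k-\sum_{j<k}d_j$ is nonincreasing. This proves the assertions about the parameters.

In cycle $i$, put
$$M=\lambda_{n_i}(A+B),\qquad r_k=\frac{\lambda_{n_i}}{\lambda_k}\big(z_k-y_k-\lambda_k(Bz_k-By_k)\big).$$
Choose $\mu'\in(\mu,1)$ with $\overline\rho<2/(1+\mu')$. By (5), $\lambda_k\|Bz_k-By_k\|\le\mu(\lambda_k/\lambda_{k+1})\|z_k-y_k\|$. So in all sufficiently late cycles, the conclusions of Lemma 3.3 hold with $\mu'$ in place of $\mu$ and $\rho_\pm$ in place of $\rho_k$. Lemmas 4.1–4.3 and 4.5 use nothing else, and therefore apply to these cycles.

Fix $x^*\in S$ and put $a_i=\|w_{n_i}-x^*\|^2$. By (18), $\{a_i\}$ is eventually nonincreasing and $\sum\|r_k\|^2<\infty$. Summing Lemma 4.5 proves (ii). The error bound for $M$ is uniform over the cycles, so the proof of Lemma 4.1(iii) gives (iii).

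Let $k$ belong to a late cycle $i$. The cycle begins with zero inertia, so Lemma 4.1(ii) shows that $\|w_k-x^*\|^2$ and $\|w_{k+1}-x^*\|^2$ are at most $a_i$. Moreover, $E_k(x^*)\ge a_{i+1}$ by (8), and $\pi_k\ge\frac12$. Hence
$$0\le a_i-\|w_{k+1}-x^*\|^2\le2(a_i-a_{i+1})\to0 .$$
So $\lim\|w_k-x^*\|$ exists. Since $r_k\to0$ and $w_{k+1}-y_k\to0$, closedness of the graph of $A+B$ places every weak cluster point of $\{w_k\}$ in $S$. Lemma 2.3 and $x_{k+1}-w_{k+1}\to0$ prove (i). □

## 5 An example and sharpness

**Example 5.1** Identify $\mathbb R^2$ with $\mathbb C$. For $0<\omega\le\mu$, let $A=0$ and $\lambda Bx=\mathrm i\omega x$. Then $S=\{0\}$, and $M$ satisfies the error bound with constant $1/\omega$. We have
$$z_k-y_k=\mathrm i\omega z_k,\qquad r_k=(\mathrm i\omega+\omega^2)z_k,\qquad w_{k+1}=\zeta_kz_k,$$
where $\zeta_k=1-\sigma_k(\mathrm i\omega+\omega^2)$. Note that $1-2\omega^2\le|\zeta_k|\le1$.

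**Lemma 5.2** *In Example 5.1, let $w_0=w_1=1$, and take arbitrary $\alpha_k\in[-1+\kappa,0]$ and $\rho_k\in[\rho_-,\rho_+]$. If $\omega^2W_N\le1/10$, then $\frac12\le|w_{k+1}|\le|z_k|\le1$ for $1\le k\le N$.*

*Proof* The upper bounds follow from $|\zeta_k|\le1$. As $W_k$ increases with $k$, it suffices to prove the lower bound for $k=N$. For the chain (3),
$$w_{k+\xi_k}=\zeta_k^{\xi_k}\,\mathbb E[w_{k-1+\xi_{k-1}}\mid\xi_k].$$
Hence $w_{N+1}=\mathbb E\prod_{k=1}^N\zeta_k^{\xi_k}$. Put $T=\sum_{k=1}^N\sigma_k\xi_k$. Since $|\zeta_k-e^{-\mathrm i\sigma_k\omega}|\le4\omega^2$,
$$|w_{N+1}|\ge|\mathbb Ee^{-\mathrm i\omega T}|-4N\omega^2\ge1-\tfrac12\omega^2\operatorname{Var}T-4N\omega^2 .$$
Write $\sigma_k=\bar\sigma+\Delta a_k$ with $|a_k|\le1$. Lemma 2.4 gives
$$\operatorname{Var}T\le2\bar\sigma^2\,\frac N4+\frac{\Delta^2}2\sum_{i,j\le N}(1-\kappa)^{|i-j|}\le2W_N .$$
Thus $|w_{N+1}|\ge1-5\omega^2W_N\ge\frac12$. □

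**Theorem 5.3** *Fix $\lambda>0$, $\kappa\in(0,1]$ and $[\rho_-,\rho_+]\subset[\underline\rho,\overline\rho]$. Consider Algorithm 3.2 with constant stepsize $\lambda$, on all problems that satisfy Assumption 3.1(i) with $\lambda L\le\mu$.*

*(a) Let $\alpha_k\equiv-1+\kappa$ and let the relaxation be alternating. Let $\varrho$ be the supremum of $\limsup\operatorname{dist}(x_k,S)^{1/k}$ over all starting points and all problems for which $\lambda(A+B)$ satisfies the error bound with constant $\Theta\geq1$. Then*
$$1-\varrho\asymp\frac1{\Theta^2}+\min\Big\{\kappa,\frac{\Delta^2}{\kappa\Theta^2}\Big\}.$$

*(b) For every $N\ge1$,*
$$\inf\ \sup\ \min_{k\le N}\|z_k-y_k\|\asymp\big(N+\Delta^2N\min\{N,1/\kappa\}\big)^{-1/2}.$$
*The infimum is over sequences $\alpha_k\in[-1+\kappa,0]$ and $\rho_k\in[\rho_-,\rho_+]$. The supremum is over all problems and all starting points $x_1=x_0=z_0=z_{-1}$ with $\operatorname{dist}(x_1,S)\le1$.*

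*Proof* Theorems 4.4 and 4.6 give one inequality in each part. For the reverse inequality in (b), take $\omega=\mu(10W_N)^{-1/2}$ in Lemma 5.2. Then $\|z_k-y_k\|\ge\omega/2$ for all $k\le N$, whatever the parameter sequences.

For the reverse inequality in (a), we may assume $\Theta\ge2/\mu$, since otherwise $1-\varrho\le1\le C\Theta^{-2}$. Take $\omega=1/\Theta$ in Example 5.1. Two steps map $(w_1,w_0)$ to $(w_3,w_2)$ by a complex $2\times2$ matrix $G$, with $\det G=\zeta_1\zeta_2(1-\kappa)^2$. Let $\varrho_0^2$ be its spectral radius. Start from a dominant eigenvector and use $|x_{k+1}|\ge(1-2\omega^2)|w_{k+1}|$. This shows that $\varrho\ge\varrho_0$.

First, $\varrho_0^4\ge|\det G|\ge(1-2\omega^2)^2(1-\kappa)^2$. Therefore
$$1-\varrho\le2\Theta^{-2}+\kappa. \tag{22}$$
Next, put $j=\lfloor\Theta^2/(40(1+\Delta^2/\kappa))\rfloor$. If $j\ge1$, Lemma 5.2 applies with $N=4j$ and $w_0=w_1=1$. The Cayley–Hamilton identity for $G^j$ gives
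$$\tfrac12\le|w_{4j+1}|=|\operatorname{tr}(G^j)w_{2j+1}-\det(G^j)w_1|\le2\varrho_0^{2j}+\varrho_0^{4j}.$$
Hence $\varrho_0^{2j}\ge1/5$, and so
$$1-\varrho\le C(1+\Delta^2/\kappa)\Theta^{-2}. \tag{23}$$
If $j=0$, then (23) is trivial. Taking the smaller of (22) and (23) proves (a). □

**Remark 5.4** In the setting of Theorem 5.3(b), constant relaxation ($\Delta=0$) cannot improve the order $N^{-1/2}$, whatever the inertia in $(-1,0]$. The same holds for any relaxations when the inertia is bounded away from $-1$ independently of $N$. This includes every fixed nondecreasing inertial sequence, as assumed in Theorem 4.2 of Ogwo et al. (2025). Theorem 4.7 stays within their ranges for $\alpha_k$ and $\rho_k$ but drops that monotonicity.

**Remark 5.5** For fixed $\Delta>0$, the expression in Theorem 5.3(a) is largest at $\kappa=\Delta/\Theta$. Constant inertia $-1+\Delta/\Theta$ thus improves the gain of Tseng's method from order $\Theta^{-2}$ to order $\Theta^{-1}$. If $\kappa$ misses this value by a bounded factor, only a bounded factor is lost.

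## 6 Conclusion

For the forward-backward-forward algorithm with negative inertia and correction terms, and a constant stepsize, we found two exact orders. One is the worst-case linear gain under an error bound, for constant inertia and alternating relaxation. The other is the best residual guarantee over each range of parameters. In both, any improvement in order over Tseng's method comes from combining inertia near $-1$ with a varying relaxation. With the self-adaptive stepsize, one parameter rule gives weak convergence, a best residual $o(1/k)$, and linear convergence under an error bound.

The constants in our proofs are large, and we have not tested the parameter rules numerically. It remains open whether a rule in this range bounds the residual by $O(1/k)$ at every iteration, rather than only at the ends of cycles.
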